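\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Imin}{I_{\text{min}}}
\newcommand{\Imax}{I_{\text{max}}}
\newcommand{\ton}{t_{\text{on}}}

\begin{document}
\title{A Note on Which Low-Pass Filters Let\\ Current-Mode Control Forget Its Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\maketitle

\begin{abstract}
Existing large-signal criteria for filtered current-mode control treat a first-order filter at one operating point. This note asks when the current loop forgets its initial state under \emph{every} command sequence, for a lumped filter of any order. Consider constant off-time control without interference, with an impulse response $h\ge0$. Let $\rho$ be the supremum of $h(t+T_{\text{off}})/h(t)$ beyond the minimum on time. The loop forgets at every duty ratio if the valley-to-peak current ratio stays at or above $\rho$. As the duty ratio tends to one, the sharp limit on the valley current lies exactly one ripple lower. This holds on current ranges wider than two ripples, except for one degenerate family of filters at zero minimum on time. With zero minimum on time, the first-order filter is the only lumped filter with a positive step response that forgets on every converter.
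\end{abstract}

\section{Introduction}
Cui and Avestruz gave sufficient conditions for a current control loop with a first-order low-pass filter to converge to an operating point~\cite{note,parttwo}. In use, however, the command changes from cycle to cycle. The loop then defines a mapping from command to current only if two trajectories driven by the same command approach each other. This note asks which filters guarantee that.

The answer depends on a feature of the model in~\cite{note}: the sensed current is zero during the fixed interval, so the filter remembers each switching edge. Theorem~\ref{thm:suff} gives a criterion for lumped filters of any order with $h\ge0$. It covers arbitrary commands and allows small interference when the minimum on time is positive. Theorem~\ref{thm:nec} gives a converse without interference, for duty ratios near one. Theorem~\ref{thm:first} and Corollary~\ref{cor:only} show that the first-order filter is exceptional when the minimum on time is zero. Section~\ref{sec:cot} treats valley control. To our knowledge, no earlier large-signal criterion for this loop covers higher-order filters under arbitrary commands or comes with a converse.

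The closest work is the control conditioning framework of~\cite{note,partone,parttwo}. It identifies a non-monotone comparator input as the source of discontinuity and derives the first-order multiplier used below. Small-signal boundaries for constant on-time control appear in~\cite{fang}. The property studied here is a form of convergent dynamics~\cite{pavlov} or fading memory~\cite{boyd}; see~\cite{cecconi} for recent event-based results. Two ideas are borrowed from neuron models: writing a timing error as a weighted average of earlier errors~\cite{gerstner}, and the jump of a first-crossing time at a local maximum~\cite{keener}.

\section{System Description}
The filter is lumped, with a minimal realization
\begin{align}
\dot x=Ax+Bu,\qquad y=Cx,\qquad h(t)=Ce^{At}B,\qquad S(t)=\int_0^t h,
\end{align}
where $A$ is Hurwitz. Throughout, the step response satisfies $S(\infty)=1$ and $S(t)>0$ for $t>0$. We fix $\lambda>0$ with $\|e^{At}\|=O(e^{-\lambda t})$.

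Write $\theta=T_{\text{off}}$ for the off time, $t_b=T_{\text{on}}^{\text{min}}\ge0$ for the minimum on time, and $\Delta=m_2T_{\text{off}}$ for the ripple. Assume $m_1t_b<\Delta$. Each cycle begins with an off interval, during which $u=0$. At time $t$ after turn-on, the input is $u=i_v[n-1]+m_1t+w(t)$. The interference $w$ is continuous, repeats in every on interval, and satisfies $|w|\le A_{ub}$. The loop is
\begin{align}
\ton[n]&=\min\{t\ge t_b:\ y(t)\ge i_c[n]\},\nonumber\\
i_p[n]&=i_v[n-1]+m_1\ton[n],\qquad i_v[n]=i_p[n]-\Delta. \label{eq:model}
\end{align}
A cycle is \emph{saturated} if $\ton[n]=t_b$. For a first-order filter and unsaturated cycles, this is the model of~\cite{note}.

Fix $0\le\Imin<\Imax$. The loop \emph{forgets} on $[\Imin,\Imax]$ if
\begin{align}
\delta_n\triangleq i_p[n]-i_p'[n]\to0
\end{align}
for any two trajectories that share a command sequence and whose currents stay in this range. The commands and the initial filter states are arbitrary. When we let $m_1\to0$, all other parameters are fixed, so the duty ratio tends to one.

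For $h\ge0$, let $\rho$ be the least number such that
\begin{align}
h(t+\theta)\le\rho\,h(t)\qquad\text{for all }t\ge t_b,
\end{align}
with $\rho=\infty$ if there is none. If $\rho<1$, put $I^*=\rho\Delta/(1-\rho)$. This is the valley current at which the valley-to-peak ratio equals $\rho$.

\subsection{Forgetting Criterion for a Filter of Any Order}
\begin{theorem}\label{thm:suff}
Let a constant off-time loop have a lumped filter with $h\ge0$.

(a) Suppose that
\begin{align}
\rho\le\frac{\Imin}{\Imin+\Delta}.\label{eq:a}
\end{align}
If $w=0$, the loop forgets on $[\Imin,\Imax]$ for every $m_1$. It also forgets in the presence of interference if $2\Lambda A_{ub}<m_1S(t_b)$, where
\begin{align}
\Lambda=h(0)+\int_0^\infty|h'|+2\sum_{j\ge1}\ \sup_{t\ge j(\theta+t_b)}h(t).
\end{align}

(b) Suppose that $w=0$ and
\begin{align}
\rho<\frac{\Imin+\Delta}{\Imin+2\Delta}.\label{eq:b}
\end{align}
Then the loop forgets on $[\Imin,\Imax]$ for all sufficiently small $m_1$.
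\end{theorem}

\begin{proof}
Call a sequence of peak currents \emph{admissible} if its on times are at least $t_b$ and its current stays in the range. These constraints are linear, so the segment between two trajectories consists of admissible sequences.

Let $y_n$ be the output at the $n$th turn-off, and let $r_k$ be the time from turn-off $k$ to turn-off $n$. Appendix~\ref{app} shows that
\begin{align}
m_1(y_n-y_n')=m_1\bar M\delta_n+\sum_{k=1}^{n-1}\bar\beta_k(\delta_n-\delta_k)+o(1)\label{eq:id}
\end{align}
as $n\to\infty$. Bars denote averages over the segment, $M$ is the integral of $h$ over the lags that fall in on intervals, and
\begin{align}
\beta_k=i_v[k]\,h(r_k-\theta)-i_p[k]\,h(r_k)-\omega_k,\qquad\sum_k|\omega_k|\le\Lambda A_{ub}.\label{eq:beta}
\end{align}
Also $|\beta_k|=O(e^{-\lambda(n-k)\theta})$.

Write $\beta^-=\max(-\beta,0)$. We claim that the loop forgets if, for some $\sigma>0$,
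\begin{align}
m_1M-2\sum_k\beta_k^-\ge\sigma\label{eq:margin}
\end{align}
for all admissible sequences and all large $n$.

Let $\ell=\limsup|\delta_n|$. After exchanging the trajectories if necessary, $\delta_n\to\ell$ along a subsequence. If the first trajectory is saturated in cycle $n$, then $\delta_{n-1}\ge\delta_n$. Each saturated cycle lowers the current by $\Delta-m_1t_b$, so runs of such cycles have bounded length. Stepping back through these runs, we may assume that the first trajectory is unsaturated along the subsequence. Then $y_n=i_c[n]\le y_n'$.

For each fixed $n-k$, the difference $\delta_n-\delta_k$ lies in $[-o(1),\,2\ell+o(1)]$. By the exponential bound on $\beta_k$, identity (\ref{eq:id}) gives
\begin{align}
0\ge\Big(m_1\bar M-2\sum_k(\bar\beta_k)^-\Big)\ell-o(1)\ge\sigma\ell-o(1).
\end{align}
Hence $\ell=0$, which proves the claim.

We next bound $M$ from below. The present on interval gives $M\ge S(t_b)$. For a bound that is positive also when $t_b=0$, choose an integer $N\ge2\Imax/\Delta$. Any $N$ consecutive cycles contain an on time of at least $\Delta/(2m_1)$. Put $L=\min\{\theta,\Delta/(2m_1)\}$. The latest on interval of length at least $L$ ended at most $2N\theta$ ago. For large $n$, therefore,
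\begin{align}
M\ge M_0\triangleq\min_{0\le t\le2N\theta}\int_t^{t+L}h.
\end{align}
Here $M_0>0$ because $h$ is analytic, nonnegative and not identically zero. For small $m_1$, it does not depend on $m_1$.

(a) Since $r_k-\theta\ge t_b$, condition (\ref{eq:a}) gives
\begin{align}
i_v[k]h(r_k-\theta)-i_p[k]h(r_k)\ge\big(i_v[k]-\rho\,i_p[k]\big)h(r_k-\theta)\ge0.\label{eq:pos}
\end{align}
Thus $\sum\beta_k^-\le\Lambda A_{ub}$, the sum is zero when $w=0$, and (\ref{eq:margin}) holds.

(b) Condition (\ref{eq:b}) says that $\kappa=\Imin+\Delta-I^*$ is positive. By the first inequality in (\ref{eq:pos}), $\beta_k<0$ requires $i_v[k]<I^*$. The next valley is at least $\Imin$, so $m_1\ton[k+1]\ge\kappa$. Hence $r_k\ge\kappa/m_1+(n-k)\theta$ for every such $k$. It follows that $\sum\beta_k^-=O(e^{-\lambda\kappa/m_1})=o(m_1)$, and (\ref{eq:margin}) holds for small $m_1$.
\end{proof}

Theorem~\ref{thm:suff} excludes subharmonics. If the command has period $N$, comparing a trajectory with its own shift gives $i_p[n+N]-i_p[n]\to0$. For a constant command, the on time therefore converges to $\Delta/m_1$. The output $y_n=i_c$ is then asymptotically an increasing affine function of $i_p[n]$, so the current converges too. Condition (\ref{eq:a}) does not involve $\Imax$.

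For a cascade of first-order sections, $h$ is log-concave, so $\rho=h(t_b+\theta)/h(t_b)$. For one section, (\ref{eq:a}) reads
\begin{align}
\tau\le\frac{T_{\text{off}}}{\ln(1+\Delta/\Imin)}.
\end{align}
With $\Delta=0.1\,\Imin$, this allows $\tau=10.4\,T_{\text{off}}$. For two equal sections with $t_b=T_{\text{off}}/2$, it allows $\tau=0.83\,T_{\text{off}}$.

\subsection{Sharpness of the Criterion}
The next theorem shows that the constant in (\ref{eq:b}) cannot be improved. It also covers ringing filters, such as any underdamped two-pole filter.

\begin{theorem}\label{thm:nec}
Let a constant off-time loop have a lumped filter and $w=0$. Assume that $t_b>0$, or that $h(t+\theta)$ is not a constant multiple of $h(t)$. In each of the following cases, the loop fails to forget on $[\Imin,\Imax]$ for all sufficiently small $m_1$.

(a) $h\ge0$, $\Imax>\Imin+2\Delta$, and
\begin{align}
\rho>\frac{\Imin+\Delta}{\Imin+2\Delta}.
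\end{align}

(b) $h(t)<0$ for some $t>t_b$, and $\Imax$ is sufficiently large.
\end{theorem}

\begin{proof}
The state at turn-off is $z=(p,x)$, where $p$ is the peak current. Let $\Sigma_c$ be the hyperplane $Cx=c$, and let $X(p)=-A^{-1}Bp$ be the steady filter state for the constant input $p$. During an on interval with current $i(t)$,
\begin{align}
x(t)=X(i(t))-m_1A^{-2}B+e^{At}\zeta,\label{eq:ramp}
\end{align}
where $\zeta$ is bounded for bounded initial states. In particular,
\begin{align}
y(t)=i(t)+O(m_1)+O(e^{-\lambda t}).\label{eq:lag}
\end{align}

Call a cycle \emph{long} if the current rises in it by at least a positive amount independent of $m_1$. By (\ref{eq:ramp}), for small $m_1$ a long cycle with command $c$ ends with $\dot y>0$, within $O(m_1)$ of the state $(c,X(c))$.

Below we choose, in this order, a current $p_*$, a small radius $\epsilon$, and a small $m_1$.

\emph{Step 1: a jump in the on time.}
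Put $v_*=p_*-\Delta$. From the state $z_*=(p_*,X(p_*))$ with $m_1=0$, the output at time $t$ after the next turn-on is
\begin{align}
Y(t)=p_*\big(1-S(t+\theta)\big)+v_*S(t),\qquad Y'(t)=v_*h(t)-p_*h(t+\theta).
\end{align}
In case (a), choose $p_*\in(\Imin+2\Delta,\Imax)$ with $v_*/p_*<\rho$. Then $Y'<0$ somewhere beyond $t_b$.

In case (b), $h(t+\theta)>h(t)$ for some $t>t_b$, since otherwise a negative value of $h$ could never decay to zero. So $Y'<0$ at that point for all large $p_*$.

In either case, fix $t_b<t_1<t_2$ with $Y'<0$ on $[t_1,t_2]$. Let $U$ be the open ball of radius $\epsilon$ about $z_*$ in $\Sigma_{p_*}$. The output from $z\in U$ is
\begin{align}
y(t;z)=Ce^{A(t+\theta)}x+(p-\Delta)S(t)+m_1\int_0^tS.\label{eq:out}
\end{align}
For small $\epsilon$ and $m_1$, it also decreases on $[t_1,t_2]$. Define the jump level
\begin{align}
J(z)=\max_{t_b\le t\le t_1}y(t;z).
\end{align}
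A command below $J(z)$ gives an on time of at most $t_1$. A command above $J(z)$ gives an on time greater than $t_2$. A cycle that starts in $U$ with a command in the interval $J(U)$ is called a \emph{test cycle}.

\emph{Step 2: returning to $U$.}
We give a fixed finite list of commands that brings the state back to $U$ after any test cycle, with the current staying in range.

In case (a), we have $Y(t)<p_*$ for all $t\ge0$ and $Y(\infty)=v_*$. Hence $\sup Y=p_*-4\gamma$ with $0<4\gamma\le\Delta$, and every test command is at most $p_*-3\gamma$.

Fix a time beyond which the last term of (\ref{eq:lag}) is below $\gamma/2$. A test cycle that ends earlier has a peak close to $v_*$. One that ends later has a peak within $\gamma$ of its command. The peak thus lies in $[v_*-\epsilon,\,p_*-2\gamma]$, and the following valley exceeds $\Imin$.

Now apply the command $p_*$. The filter state at the start of the test cycle was within $\epsilon$ of $X(p_*)$. As long as the current stays below $p_*-\gamma$, so has every input since that moment. Because $h\ge0$,
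\begin{align}
y\le p_*-\gamma S(\theta)+O(\epsilon)<p_*
\end{align}
during this time. The cycle is therefore long, and it ends in $U$.

In case (b), put $H=\int_0^\infty|h|\ge1$. Then $|Y|\le Hp_*$, and the same use of (\ref{eq:lag}) shows that a test cycle has its peak in $[v_*-\epsilon,\,2Hp_*]$. Apply three kinds of command in turn.
\begin{enumerate}
\item Apply $c^\sharp=4H^2p_*$. While the current is below $3Hp_*$, the output is at most $3H^2p_*+O(\epsilon)<c^\sharp$. So this cycle is long, and it ends near $(c^\sharp,X(c^\sharp))$.
\item For $N$ cycles, apply a command so low that $y(t_b)$ exceeds it. Choose $N$ so that $c^\sharp-(N+1)\Delta\in(\Imin,\Imin+\Delta]$.
\item Apply $p_*$.
\end{enumerate}
At the last turn-on, the input $j$ cycles earlier was at most $\Imin+(j+3)\Delta$, at a lag of at least $j\theta$. The state near $X(c^\sharp)$ has size $O(N)$ and has decayed for a time of at least $N\theta$. So the filter state is bounded independently of $p_*$, and so is the output until the current reaches $\Imin+3\Delta$. For large $p_*$, the last cycle is therefore long and ends in $U$. The current stays in range whenever $\Imax>c^\sharp$.

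\emph{Step 3: the state is not erased.}
Call a nonempty relatively open subset of a hyperplane a \emph{sheet}.

First, $J$ is not constant on any sheet $V\subset U$. Suppose it were. Take $z\in V$ and a time $t$ at which $J(z)$ is attained. The affine function $y(t;\cdot)$ has a maximum over $V$ at $z$, so it is constant on $\Sigma_{p_*}$. By (\ref{eq:out}), $S(t)=0$ and $Ce^{A(t+\theta)}$ is a multiple of $C$. Thus $t=t_b=0$ and $h(\cdot+\theta)$ is a multiple of $h$, contrary to the assumption.

Second, we follow a sheet through one cycle. The off interval is an affine bijection of the state space, and so is an on interval of fixed length. Hence, near a point with $y(t_b)>c$, a cycle with command $c$ maps sheets diffeomorphically to sheets. Starting from some $\Sigma_c$, any number of such cycles followed by an off interval produce a hyperplane
\begin{align}
\Pi=\{(i,x):\ \alpha i+Lx=\kappa\},\qquad L=Ce^{-As},
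\end{align}
for some $\alpha$, $\kappa$ and $s$.

The vector field of the on interval is $(m_1,\,Ax+Bi)$. It is tangent to $\Pi$ on an affine subset, and we claim that this subset is proper. Otherwise, for some $\mu$,
\begin{align}
\alpha m_1+LAx+LBi=\mu(\alpha i+Lx-\kappa)\qquad\text{for all }(i,x).
\end{align}
Then $CA=\mu C$, so the filter is first order by observability. In that case the identity forces the line $\Pi$ to have slope $dy/di=1$. But $\Sigma_c$ has slope $0$. An off interval multiplies the slope by $e^{-\theta/\tau}$, and a saturated on interval replaces it by a weighted mean of itself and $1$, with positive weight on itself. The slope therefore stays below $1$. This proves the claim.

Now consider a point outside the tangency set whose cycle ends at a time $t>t_b$ with $\dot y>0$. Near this point, the first-crossing time is smooth, and the flow is transversal to both $\Pi$ and $\Sigma_c$. The cycle is therefore a local diffeomorphism onto a sheet of $\Sigma_c$.

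\emph{Step 4: two trajectories that do not converge.}
Let $V,V'\subset U$ be any two sheets. By Step~3, we can choose $z\in V$ and $z'\in V'$ outside the tangency set with $J(z)\ne J(z')$. Choose a test command strictly between these two values. The outputs $y(\cdot\,;z)$ and $y(\cdot\,;z')$ are analytic, so we may require that the command is neither a critical value of either output nor its value at $t_b$. Near $z$ and $z'$, the test cycle then maps sheets diffeomorphically to sheets.

Every return cycle of Step~2 is long or has $y(t_b)>c$. We apply Step~3 to each in turn, shrinking the sheets to avoid the tangency sets. This gives closed balls $K\subset V$ and $K'\subset V'$ with two properties.
\begin{itemize}
\item In the test cycle, the on time is at most $t_1$ on one ball and greater than $t_2$ on the other.
\item The test and return cycles together map each ball homeomorphically onto a subset of $U$ with nonempty relative interior.
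\end{itemize}

Start from $V=V'=U$ and repeat this construction with the two new interiors. The result is a bounded command sequence and two sequences of balls. The initial states that visit the first $j$ unprimed balls form a nonempty compact set, which decreases with $j$. Some initial state therefore visits all of them. The same holds for the primed balls.

The two resulting trajectories stay in range, and in every test cycle
\begin{align}
|\delta_n-\delta_{n-1}|=m_1\big|\ton[n]-\ton'[n]\big|\ge m_1(t_2-t_1).
\end{align}
Hence $\delta_n$ does not tend to zero.
\end{proof}

Under the assumptions of Theorem~\ref{thm:nec}(a), the sharp limit on $\Imin$ at high duty ratio is thus $I^*-\Delta$. If $\rho\ge1$, no value of $\Imin$ is safe. This includes every cascade of two or more first-order sections with $t_b=0$, because $h(0)=0$ gives $\rho=\infty$.

\subsection{The First-Order Filter}
Theorem~\ref{thm:nec} excludes the first-order filter with $t_b=0$. Part (a) below shows that this exception is real. Part (b) shows that a positive minimum on time removes it, even for a two-level periodic command.

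\begin{theorem}\label{thm:first}
Let a constant off-time loop have a first-order filter with time constant $\tau$, and let $w=0$. Put $a=e^{-\theta/\tau}$.

(a) If $t_b=0$, the loop forgets on every current range, for all $\tau$, $\theta$, $m_1$ and $m_2$.

(b) If $t_b>0$ and $a>1/2$, then for all sufficiently small $m_1$ some command alternating between two values has a linearly unstable period-two response with positive current.
\end{theorem}

\begin{proof}
Consider an on interval that starts with current $v$ and output $y(0)$. With $g=v-y(0)$ and $d=e^{-t/\tau}$,
\begin{align}
y(t)-y(0)=g(1-d)+m_1\big(t-\tau(1-d)\big),\qquad\tau\dot y=dg+m_1\tau(1-d).\label{eq:fo}
\end{align}
The slope $\dot y$ changes sign at most once, from negative to positive. If $y(0)<c$, the output therefore crosses $c$ exactly once, with positive slope. At an unsaturated crossing with $y(0)$ fixed, the peak $p=f(v)$ has the multiplier (compare~\cite{parttwo})
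\begin{align}
f'(v)=\frac{dg}{\tau\dot y}=\frac{q}{1+q},\qquad q=\frac{dg}{m_1\tau(1-d)}.\label{eq:mult}
\end{align}

(a) When $t_b=0$, the output at turn-off obeys
\begin{align}
y_n=\max\{a\,y_{n-1},\ i_c[n]\},
\end{align}
which does not involve the current. Suppose that $y_0\ge y_0'$. This order is preserved. The first trajectory has a positive on time in some cycle, because its current is bounded below. In that cycle both outputs become $i_c[n]$, and they agree from then on.

In each later cycle, either both on times are zero and $\delta_n=\delta_{n-1}$, or both peaks are given by the same function $f$. In the second case $y(t)>y(0)$ at the crossing. With $\xi=t/\tau$, equation (\ref{eq:fo}) gives
\begin{align}
q>-\frac{d(\xi-1+d)}{(1-d)^2}>-\frac12.\label{eq:q}
\end{align}
The last inequality is equivalent to $\xi<\sinh\xi$. So $|f'|<1$, and $|\delta_n|$ is nonincreasing.

Infinitely many cycles of the first trajectory have an on time of at least $\Delta/(2m_1)$. Consider one of them. Since $|dt/dv|=|f'-1|/m_1<2/m_1$, the on time is at least $\Delta/(4m_1)$ for all $v$ within $\Delta/8$ of $i_v[n-1]$. On that interval $q$ is bounded above, and the middle term of (\ref{eq:q}) is bounded away from $-1/2$. Hence $|f'|\le1-\eta$ there, for a constant $\eta>0$ independent of $n$. Each such cycle lowers $|\delta_n|$ by at least $\eta\min\{|\delta_{n-1}|,\Delta/8\}$. Thus $\delta_n\to0$.

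(b) Prescribe a periodic current whose on times alternate between a short value $t_s\ge t_b$ and the long value $2\Delta/m_1-t_s$. Let $v$ be the valley before the short cycle. Take the two commands to be the periodic filter output at the two turn-offs.

In the short cycle, $g=v-a(v+\Delta)+O(m_1)$, and $g$ is an increasing affine function of $v$. For $t_s=t_b$, there is therefore a value $v_0=I^*+O(m_1)$ at which $\dot y(t_b)=0$. Here $I^*=a\Delta/(1-a)>\Delta$, so the current is positive. At $v_0$, the short cycle has $dg=-m_1\tau(1-d)\ne0$, and its final output equals its peak current. The long cycle then has
\begin{align}
g=(1-a)v_0-\Delta+O(m_1)=-(1-a)\Delta+O(m_1)\ne0.
\end{align}
It starts below its command and ends with $\dot y>0$.

Fix $m_1$. Take $v$ slightly above $v_0$, and then $t_s$ slightly above $t_b$, so that $\dot y(t_b)>0$ in the short cycle. Both turn-offs are now first crossings, so the waveform solves (\ref{eq:model}). As $(v,t_s)\to(v_0,t_b)$, the multiplier (\ref{eq:mult}) of the short cycle is unbounded, while that of the long cycle has a nonzero limit. Their product eventually exceeds one in magnitude.
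\end{proof}

\begin{corollary}\label{cor:only}
Let $t_b=0$ and $w=0$. A lumped filter with a positive step response makes the constant off-time loop forget on $[0,\Imax]$ for all $m_1$, $m_2$, $T_{\text{off}}$ and $\Imax$ if and only if it is first order.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:first}(a). Conversely, suppose that $h(\cdot+\theta)$ is a multiple of $h$ along a sequence $\theta\to0$. Difference quotients then show that $h'$ is a multiple of $h$, so the filter is first order. Every other filter thus satisfies the assumption of Theorem~\ref{thm:nec} for all small $\theta$. If $h$ takes a negative value, case (b) applies. If $h\ge0$, then $\rho>1/2$ for small $\theta$, and case (a) applies with $\Imin=0$.
\end{proof}

\section{Constant On-Time Valley Control}\label{sec:cot}
In valley control, the fixed interval is $\theta=T_{\text{on}}$, the ripple is $\Delta=m_1T_{\text{on}}$, and $t_b=T_{\text{off}}^{\text{min}}$, with $m_2t_b<\Delta$. The filter input is the falling current during the off interval and zero during the on interval. The off interval ends at the first $t\ge t_b$ with $y(t)\le i_c[n]$.

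Negating the current, the output and the command gives (\ref{eq:model}), with slope $m_2$ and negative currents. This reverses the sign of the edge terms in (\ref{eq:beta}). As a result, no filter with $h\ge0$ is safe at all duty ratios.

\begin{theorem}\label{thm:valley}
Let a constant on-time valley loop have a lumped filter with $h\ge0$. Assume $t_b>0$ and $w=0$.

(a) The loop forgets on $[0,\Imax]$ if
\begin{align}
2\Imax\sum_{j\ge0}\ \sup_{t\ge t_b+j(\theta+t_b)}h(t)<m_2S(t_b).
\end{align}

(b) If $\Imax>2\Delta$, the loop fails to forget on $[0,\Imax]$ for all sufficiently small $m_2$.
\end{theorem}

\begin{proof}
(a) The claim based on (\ref{eq:margin}) does not use the sign of the current. After negation, $\beta_k\ge-\Imax h(r_k-\theta)$ and $M\ge S(t_b)$. Also $r_k-\theta\ge t_b+(n-1-k)(\theta+t_b)$. So (\ref{eq:margin}) holds with $m_2$ in place of $m_1$.

(b) Steps 3 and 4 of the proof of Theorem~\ref{thm:nec} do not use the sign of the current either. We redo Steps 1 and 2 in the original variables. Choose $v_*>0$ so small that, with $p_*=v_*+\Delta$,
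\begin{align}
4\gamma\triangleq p_*S(t_b)-v_*>0,\qquad p_*+\Delta<\Imax.
\end{align}
Let $U$ be the ball of radius $\epsilon$ about $(v_*,X(v_*))$ in $\Sigma_{v_*}$. The limiting output is
\begin{align}
Y(t)=v_*\big(1-S(t+\theta)\big)+p_*S(t).
\end{align}
Its slope $p_*h(t)-v_*h(t+\theta)$ is positive on some interval $[t_1,t_2]$ beyond $t_b$, since otherwise $h$ could not decay. Define $J(z)$ as the minimum of the output on $[t_b,t_1]$. The off time then jumps across $[t_1,t_2]$ as the command passes $J(z)$.

Since $Y\ge v_*+4\gamma$ for $t\ge t_b$, every test command is at least $v_*+3\gamma$. By (\ref{eq:lag}), a test cycle ends with its valley in $[v_*+2\gamma,\,p_*+\epsilon]$. The next peak lies between $p_*+2\gamma$ and $\Imax$.

Now apply the command $v_*$. All inputs are nonnegative. So, for $t\ge t_b$ and while the current is at least $p_*$,
\begin{align}
y(t)\ge p_*S(t_b)-O(\epsilon)>v_*.
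\end{align}
The current therefore falls by at least $2\gamma$. The cycle is long, and it ends in $U$.
\end{proof}

\section{Conclusion}
For lumped filters with $h\ge0$, the decay of the impulse response over one off time, compared with the valley-to-peak current ratio, gives a criterion for a constant off-time loop to forget under every command. Under the assumptions of Theorem~\ref{thm:nec}(a), the criterion is sharp as the duty ratio tends to one. With zero minimum on time and no interference, only the first-order filter forgets on every converter.

The results have three limits. At moderate duty ratios, (\ref{eq:a}) is only sufficient, and the exact limit remains open. The commands in Theorems~\ref{thm:nec} and~\ref{thm:valley}(b) are finely tuned and need not be periodic; a periodic instability is proved only for the first-order filter. Finally, the interference bound uses only the amplitude of $w$, so for a constant command it can be more conservative than the spectral bound in~\cite{note}.

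\appendices
\section{Dependence of the Filter Output on the Switching Times}\label{app}
Put $Q=\Delta+m_1\theta$. For a given sequence of peak currents, choose the time origin so that turn-off $k$ occurs at
\begin{align}
s_k=\frac{i_p[k]+kQ}{m_1}.
\end{align}
This is consistent with (\ref{eq:model}), because $s_k-s_{k-1}=\theta+\ton[k]$. On the $k$th on interval the current is $m_1t-kQ$, whatever the switching times are. The initial filter state contributes $o(1)$ to $y_n$, and the rest is
\begin{align}
F=\sum_{k=1}^n\int_{s_{k-1}+\theta}^{s_k}h(s_n-t)\big[m_1t-kQ+w(t-s_{k-1}-\theta)\big]\,dt.
\end{align}

For $1\le k<n$, only the intervals $k$ and $k+1$ depend on $s_k$. Differentiation gives $\partial F/\partial s_k=-\beta_k$, with $\beta_k$ as in (\ref{eq:beta}) and
\begin{align}
\omega_k=w(\ton[k])h(r_k)-w(\ton[k+1])h(r_{k+1})-\int_0^{\ton[k+1]}h'(r_k-\theta-s)\,w(s)\,ds.
\end{align}
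The integrals cover disjoint ranges of lags. Moreover $r_n=0$ and $r_k\ge(n-k)(\theta+t_b)$. This proves $\sum|\omega_k|\le\Lambda A_{ub}$ and the exponential bound on $\beta_k$. In the same way, $\partial F/\partial s_0=O(e^{-\lambda n\theta})$.

A common shift of all the $s_k$ by $\varepsilon$ raises the current by $m_1\varepsilon$ and changes nothing else. Hence
\begin{align}
\sum_{k=0}^n\frac{\partial F}{\partial s_k}=m_1M,\qquad M=\sum_{k=1}^n\int_{s_{k-1}+\theta}^{s_k}h(s_n-t)\,dt.
\end{align}
Eliminating $\partial F/\partial s_n$ gives
\begin{align}
dF=m_1M\,ds_n+\sum_{k=0}^{n-1}\Big(-\frac{\partial F}{\partial s_k}\Big)(ds_n-ds_k).
\end{align}
Integrate along the segment between the two trajectories, for which $s_k-s_k'=\delta_k/m_1$. The term $k=0$ is $o(1)$, and (\ref{eq:id}) follows.

\begin{thebibliography}{9}
\bibitem{note}
X.~Cui and A.-T. Avestruz, ``A note on low-pass filter conditioning for current-mode control,'' arXiv:2206.06997, 2022.

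\bibitem{parttwo}
X.~Cui and A.-T. Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach -- Part II: Implementation and hardware,'' arXiv:2206.10523, 2022.

\bibitem{partone}
X.~Cui and A.-T. Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach -- Part I: Modeling and analysis,'' arXiv:2206.10518, 2022.

\bibitem{fang}
C.-C. Fang, ``Bifurcation boundary conditions for switching DC-DC converters under constant on-time control,'' arXiv:1202.4534, 2012.

\bibitem{pavlov}
A.~Pavlov, A.~Pogromsky, N.~van de Wouw, and H.~Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' \emph{Systems \& Control Letters}, vol.~52, pp.~257--261, 2004.

\bibitem{boyd}
S.~Boyd and L.~O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Transactions on Circuits and Systems}, vol.~32, pp.~1150--1161, 1985.

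\bibitem{cecconi}
A.~Cecconi, M.~Bin, L.~Marconi, and R.~Sepulchre, ``Event-based analysis of neuromorphic feedback systems,'' arXiv:2611.13832, 2026.

\bibitem{gerstner}
W.~Gerstner, J.~L. van Hemmen, and J.~D. Cowan, ``What matters in neuronal locking?'' \emph{Neural Computation}, vol.~8, pp.~1653--1676, 1996.

\bibitem{keener}
J.~P. Keener, F.~C. Hoppensteadt, and J.~Rinzel, ``Integrate-and-fire models of nerve membrane response to oscillatory input,'' \emph{SIAM Journal on Applied Mathematics}, vol.~41, pp.~503--517, 1981.
\end{thebibliography}
\end{document}
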